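\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathsf{err}}
\newcommand{\sgn}{\mathsf{sign}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\alg}{{\tt BandAverage}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Active Statistical Learning of Halfspaces\\ by Averaging over a Band}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Balcan and Feldman that homogeneous halfspaces over any isotropic log-concave distribution on $\R^d$ can be learned to error $\eps$ in time $\poly(d,\log(1/\eps))$, using active statistical queries of tolerance $1/\poly(d,\log(1/\eps))$ and filter tolerance $\Omega(\eps)$.

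The algorithm is a single loop that starts at the zero vector. It averages the signed examples in a band around the current hyperplane, steps in the direction of the average, and narrows the band. The analysis needs only the standard bounds on log-concave densities in one and two dimensions. It gives $O(d\log(1/\eps))$ queries of tolerance $\Omega(1/(\sqrt d\log d))$, so the query tolerance does not depend on $\eps$. Since only the direction of the average is used, the same loop handles random classification noise of unknown rate.
\end{abstract}

\section{Introduction}
Labels are often the expensive part of a data set, and they are often unreliable. Active learning addresses the first difficulty by letting the learner choose the points to be labeled. The statistical query (SQ) model of Kearns~\cite{Kearns} addresses the second by letting the learner see only approximate averages. Balcan and Feldman~\cite{BF} combined the two. In their model the learner asks for approximate averages over a region of its choice. They showed that any algorithm of this form yields an active learner that tolerates random classification noise and can be made differentially private.

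Their main result~\cite[Theorem 3.6]{BF} is that homogeneous halfspaces over isotropic log-concave distributions can be learned in this model in time polynomial in $d$ and $\log(1/\eps)$. The proof is a reduction to passive learning over a mixture of bands. It relies on a localization theorem of Balcan and Long~\cite{BL} and on the rescaled Perceptron algorithm of Dunagan and Vempala~\cite{DV}, a polynomial-time algorithm for linear programming. The latter must be recast as an SQ algorithm and then adapted to distributions that have no margin. We show that the theorem can be proved directly, without any of these components.

\subsection{Our Results}
We prove the theorem with explicit and somewhat stronger bounds. Our algorithm makes $O(d\log(1/\eps))$ active SQs of tolerance $\Omega(1/(\sqrt d\log d))$ and filter tolerance $\Omega(\eps)$ (Theorem~\ref{thm:main}). It is deterministic and does not know the distribution.

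Let $w$ be the target's normal vector, $v$ the current one, and $\ell$ the label of $x$. The algorithm repeats
\[
g\approx \text{the component of }\E\big[\ell x \,\big|\, |v\cdot x|\le b\big]\text{ orthogonal to }v,
\qquad v\leftarrow v+b\,\frac{g}{\|g\|},
\]
each time normalizing $v$ and multiplying $b$ by a constant less than one. The proof rests on two observations. First, after conditioning on the band, each direction orthogonal to $v$ still has a bounded density with exponential decay, however thin the band is. This one estimate shows that the average is correlated with $w$, that it has bounded length, and that bounded queries can measure it. Second, if $\|v-w\|$ exceeds a fixed multiple of $b$, then a step of length $b$ lowers $\|v-w\|^2$ by at least $b^2$. This holds at every acute angle, and the round that starts at $v=0$ produces an acute angle. No separate initialization is needed.

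\smallskip
\noindent{\bf Unknown noise rate:} Random classification noise of rate $\eta$ multiplies the values of all our queries by $1-2\eta$, which does not change $g/\|g\|$. The rate therefore affects only the sample size. We recover the noise-tolerant learner of~\cite[Corollary 3.7]{BF}, with $\tilde O((1-2\eta)^{-2}d\log(1/\eps))$ labels and without a general noise simulation or any testing of hypotheses (Corollary~\ref{cor:noise}).

\subsection{Additional Related Work}
The ingredients of the algorithm are known. Averaging signed examples goes back to Kearns~\cite{Kearns} and Servedio~\cite{Servedio}, and sampling from a shrinking band to~\cite{DKM,BBZ}. Perceptron-like active learners that tolerate noise were given by Yan and Zhang~\cite{YZ} for the sphere. For log-concave distributions they were given by Zhang, Shen and Awasthi~\cite{ZSA} and by Shen~\cite{Shen}, whose initialization procedures also begin with an unfiltered average.

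The closest work, and the simplest earlier route we know to noise-tolerant active learning for these distributions, is that of Zhang and Li~\cite{ZL}. Building on~\cite{ZSA}, they update by $\ell x$ for single examples from the band and measure progress by the mean of $|w\cdot x|$ there. Lemma~\ref{lem:direction} uses the same idea. Their proof proceeds in phases, each with a constraint set, a regret bound, a concentration argument for adaptively drawn examples and an online-to-batch conversion. A further procedure finds a warm start by repeated random trials. Here one induction on $\|v-w\|$ takes the place of all these steps. Their theorem is not stated for SQs, and it covers Massart and Tsybakov noise, which we do not treat.

The vector we estimate is, up to scale, the gradient of the ramp loss of Diakonikolas, Kontonis, Tzamos and Zarifis~\cite{DKTZ20}. They use planar density bounds to show that it is large when the band is thin compared with the angle to the target, and Lemma~\ref{lem:direction} is a variant of that statement. They keep the band width fixed and look for a stationary point, which gives a passive learner of complexity polynomial in $1/\eps$.

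Normalized steps of geometrically decreasing length are classical in subgradient methods~\cite{Goffin}. Inductions that maintain a shrinking bound on the distance to the target were used for Gaussian halfspaces in~\cite{DKTZ22,DDKWZ,DKMa}. See~\cite{WZD} for a general study of gradient alignment on the sphere. Our contribution is to arrange these ideas into a complete proof of the Balcan--Feldman theorem that takes about two pages.

\smallskip
\noindent{\bf Organization:} Section~\ref{sec:model} recalls the model. Sections~\ref{sec:prelim} and~\ref{sec:alg} contain the whole proof of the theorem, and Section~\ref{sec:noise} deals with noise.

\section{Active Statistical Algorithms}
\label{sec:model}
The class $\cH_d$ consists of the functions $h_v(x)=\sgn(v\cdot x)$ for unit vectors $v\in\R^d$. An example is a pair $(x,\ell)$, where $x$ is drawn from an unknown distribution $D$ and $\ell=h_w(x)$ for an unknown unit vector $w$. We write $\err(v)=\pr[h_v(x)\neq h_w(x)]$, and $\E_B$ for expectation conditioned on $x\in B$.

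An \emph{active statistical query}~\cite{BF} specifies a filter $B\subseteq\R^d$, a function $\phi:\R^d\times\{-1,1\}\to[-1,1]$, a \emph{tolerance} $\tau$ and a \emph{filter tolerance} $\tau_0$. If $\pr[x\in B]\ge\tau_0$, a valid response is any number within $\tau$ of $\E_B[\phi(x,\ell)]$. Otherwise every response is valid. An algorithm learns $\cH_d$ to error $\eps$ if its output has error at most $\eps$ for every target and all valid responses. The model of~\cite{BF} also allows real-valued filters and queries about unlabeled points, which we will not need.

We assume that $\eps\le1/2$ and $d\ge2$. For $d=1$ the single query $\ell\cdot\sgn(x)$ determines the target.

\section{Learning halfspaces over log-concave distributions}
We first record what a log-concave distribution looks like inside a band. We then show that the average over the band points toward the target, and iterate.

\subsection{Preliminaries}
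\label{sec:prelim}
A distribution is \emph{isotropic log-concave} if it has mean zero, identity covariance, and a density whose logarithm is concave. The following standard fact is the only outside result used in the proof of the theorem. It is due to Lov\'asz and Vempala~\cite{LV}, with the exponential decay from Klivans, Long and Tang~\cite{KLT}. The bounds are collected in~\cite[Lemma 2]{BL}, and the case of a line follows from that of a plane by integration.

\begin{fact}
\label{fact:density}
There is an absolute constant $A\ge1$ such that the orthogonal projection of any isotropic log-concave distribution onto a subspace of dimension one or two has a density $f$ with
\begin{equation}
\label{eq:density}
f(z)\ge 1/A\ \text{ for }\|z\|\le1/A,\qquad\qquad f(z)\le A\exp(-\|z\|/A)\ \text{ for all }z.
\end{equation}
\end{fact}

From now on $D$ is isotropic log-concave and $K=4A^3$.

\begin{lemma}
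\label{lem:error}
Every unit vector $v$ satisfies $\err(v)\le K\|v-w\|$.
\end{lemma}
\begin{proof}
In a plane containing $v$ and $w$, the two halfspaces disagree on two sectors of angle $\theta\le\frac\pi2\|v-w\|$. By~\eqref{eq:density}, their total mass is at most $2\theta\int_0^\infty A\exp(-r/A)\,r\,dr=2A^3\theta$.
\end{proof}

\begin{lemma}
\label{lem:band}
Let $v$ be a unit vector or zero, let $0<b\le1/K$, and let $B=\{x:|v\cdot x|\le b\}$. Then $\pr[x\in B]\ge b/K$, and for every unit vector $e\perp v$ and every $r\ge0$,
\[
\E_B|e\cdot x|\ge\frac1{8K},\qquad\qquad \E_B\big[(|e\cdot x|-r)_+\big]\le 2K^3\exp(-r/K).
\]
\end{lemma}
\begin{proof}
If $v$ is a unit vector, then~\eqref{eq:density} on the line through $v$ gives $\pr[x\in B]\ge 2b/A$. By~\eqref{eq:density} in the plane of $v$ and $e$, the conditional density of $e\cdot x$ at a point $s$ is therefore at most
\[
\frac{2b\cdot A\exp(-|s|/A)}{2b/A}\ \le\ K\exp(-|s|/K).
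\]
If $v=0$, then $B=\R^d$ and the same density bound is immediate from~\eqref{eq:density}. As the density is at most $K$, the event $|e\cdot x|\ge1/(4K)$ has conditional probability at least $1/2$. This gives the first inequality. The second follows from $2\int_r^\infty(s-r)K\exp(-s/K)\,ds=2K^3\exp(-r/K)$.
\end{proof}

\subsection{Active learning algorithm}
\label{sec:alg}
Let $\clip(s)$ be the point of $[-1,1]$ nearest to $s$, and set
\[
L=320K^4,\qquad R=K\ln\big(64K^4\sqrt d\big),\qquad \tau=\frac1{32KR\sqrt d},\qquad \tau_0=\frac{\eps}{K^2L}.
\]
Given $v$, $b$ and $B$ as in Lemma~\ref{lem:band}, choose an orthonormal basis $(e_i)$ of $v^\perp$. For $v=0$ this is a basis of $\R^d$. We ask the following queries with filter $B$, and combine their responses $\mu_i$ into a vector $g\in v^\perp$:
\begin{equation}
\label{eq:queries}
\phi_i(x,\ell)=\ell\cdot\clip\Big(\frac{e_i\cdot x}{R}\Big),\qquad\qquad g=R\sum_i\mu_ie_i .
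\end{equation}
We write $\hat g=g/\|g\|$, or $\hat g=e_1$ if $g=0$.

\begin{lemma}
\label{lem:direction}
Let $u=w-(w\cdot v)v$, and suppose that $|\mu_i-\E_B[\phi_i]|\le\tau$ for all $i$. Then
\[
\|g\|\le3K^3\qquad\text{and}\qquad w\cdot g\ge\frac{\|u\|}{16K}-2b .
\]
In particular, if $\|u\|\ge Lb/4$ then $w\cdot\hat g\ge b$.
\end{lemma}
\begin{proof}
Let $m$ be the projection of $\E_B[\ell x]$ onto $v^\perp$. Lemma~\ref{lem:band} with $r=R$ bounds the effect of clipping:
\[
|e_i\cdot(g-m)|\le R\tau+2K^3\exp(-R/K)=\frac1{16K\sqrt d}.
\]
Thus $\|g-m\|\le1/(16K)$. With $r=0$, the same lemma gives $e\cdot m\le\E_B|e\cdot x|\le2K^3$ for every unit $e\perp v$. Hence $\|m\|\le2K^3$ and $\|g\|\le3K^3$.

For $x\in B$ the numbers $u\cdot x$ and $w\cdot x$ differ by at most $b$. Since $\ell\,(w\cdot x)=|w\cdot x|$, we get
\[
\ell\,(u\cdot x)\ \ge\ |w\cdot x|-b\ \ge\ |u\cdot x|-2b .
\]
As $u\perp v$, taking expectations and using Lemma~\ref{lem:band} gives $u\cdot m\ge\|u\|/(8K)-2b$. Therefore $w\cdot g=u\cdot g\ge\|u\|/(16K)-2b$. If $\|u\|\ge Lb/4$, this is at least $(5K^3-2)b\ge3K^3b$, so $g\ne0$ and $w\cdot\hat g\ge b$.
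\end{proof}

\begin{theorem}
\label{thm:main}
Over every isotropic log-concave distribution on $\R^d$, \alg\ (Algorithm~\ref{alg:main}) learns $\cH_d$ to error $\eps$. It makes $O(d\log(1/\eps))$ active SQs of tolerance $\Omega(1/(\sqrt d\log d))$ and filter tolerance $\Omega(\eps)$, and performs $O(d^2\log(1/\eps))$ arithmetic operations.
\end{theorem}

\begin{algorithm}[ht]
\caption{\alg: learning a homogeneous halfspace from active SQs}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $v=0$ and $b=3/(2L)$.
\WHILE{$KLb>\eps$}
\STATE Obtain $g$ by~\eqref{eq:queries}, with filter $\{x:|v\cdot x|\le b\}$, tolerance $\tau$ and filter tolerance $\tau_0$.
\STATE Set $v=(v+b\hat g)/\|v+b\hat g\|$.
\STATE Set $b=b\sqrt{1-L^{-2}}$.
\ENDWHILE
\RETURN $v$
\end{algorithmic}
\end{algorithm}

\begin{proof}
In every round $\eps/(KL)<b\le1/K$. By Lemma~\ref{lem:band} the filter has mass at least $b/K>\tau_0$. All responses are thus accurate to within $\tau$, and Lemma~\ref{lem:direction} applies. We show by induction that at the end of every round
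\begin{equation}
\label{eq:invariant}
\|v-w\|\le Lb .
\end{equation}

In the first round $u=w$ and $Lb/4<1$, so $w\cdot\hat g>0$. The round ends with $v=\hat g$, and $\|\hat g-w\|^2\le2\le\frac94(1-L^{-2})$. This is~\eqref{eq:invariant}.

Now let $v$ and $b$ be the values at the start of a later round, so that $\Delta=\|v-w\|\le Lb\le3/2$. We claim that
\begin{equation}
\label{eq:step}
\|v+b\hat g-w\|^2\le(L^2-1)\,b^2 .
\end{equation}
If $\Delta<Lb/2$, the left side is at most $(L/2+1)^2b^2$, which suffices because $L\ge4$. If $\Delta\ge Lb/2$, then $\|u\|=\Delta\sqrt{1-\Delta^2/4}\ge\Delta/2\ge Lb/4$. Lemma~\ref{lem:direction} gives $w\cdot\hat g\ge b$, and since $\hat g\perp v$,
\[
\|v+b\hat g-w\|^2=\Delta^2-2b\,(w\cdot\hat g)+b^2\le\Delta^2-b^2 .
\]
This proves~\eqref{eq:step}. The vector $v+b\hat g$ has length greater than one, so normalizing it projects it onto the unit ball and cannot move it farther from $w$. The right side of~\eqref{eq:step} is the square of the new value of $Lb$, so~\eqref{eq:invariant} is preserved.

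The loop runs at least once and stops after $O(\log(1/\eps))$ rounds. At that point $\err(v)\le KLb\le\eps$ by Lemma~\ref{lem:error} and~\eqref{eq:invariant}. Each round makes at most $d$ queries. It takes $O(d^2)$ operations, since a basis of $v^\perp$ can be read off the columns of a reflection that sends the first coordinate vector to $v$.
\end{proof}

\subsection{Learning with unknown noise rate}
\label{sec:noise}
Suppose now that the learner draws unlabeled points from $D$ and may request their labels, each of which is flipped independently with probability $\eta<1/2$. To choose a sample size it is enough to know $1-2\eta$ up to a constant factor. We find such an estimate by doubling, as is done for the sphere in~\cite[Lemma 4.11]{BF}.

\begin{corollary}
\label{cor:noise}
Let $\beta=1-2\eta$. There is an active learning algorithm that, without knowing $\eta$, achieves the following with probability at least $1-\delta$ over any isotropic log-concave distribution. It learns $\cH_d$ to error $\eps$ using
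\[
N=O\left(\frac{d\log^2d}{\beta^2}\left(\log\frac{d}{\beta\delta}+\log\frac1\eps\cdot\log\frac{d\log(1/\eps)}{\delta}\right)\right)
\]
labels, $O(N/\eps)$ unlabeled points and time polynomial in $N/\eps$.
\end{corollary}
\begin{proof}
Each $\phi_i$ is linear in $\ell$, so its mean under noise is $\beta\,\E_B[\phi_i]$. Let $n(\gamma,\delta')=\lceil2(\gamma\tau)^{-2}\ln(2d/\delta')\rceil$. By Hoeffding's inequality, averages over $n(\gamma,\delta')$ noisy examples from $B$ approximate all these means to within $\gamma\tau$, except with probability $\delta'$.

Suppose first that we know a positive number $\gamma\le\beta$. Let $T$ be the number of rounds of \alg. In each round, answer the queries by averages over $n(\gamma,\delta/(3T))$ fresh examples from the band. With probability at least $1-\delta/3$, all these averages divided by $\beta$ are valid responses. Dividing by $\beta$ does not change $\hat g$, so the output has error at most $\eps$ by Theorem~\ref{thm:main}.

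To find $\gamma$, take $v=0$ and let $\bar g$ be the vector~\eqref{eq:queries} formed from the exact noiseless values. It does not depend on $b$, so Lemma~\ref{lem:direction} with $b\to0$ gives $1/(16K)\le\|\bar g\|\le3K^3$. For $\gamma=1,\frac12,\frac14,\dots$, form the vector $g_\gamma$ by~\eqref{eq:queries} from averages over $n(\gamma,\gamma\delta/6)$ noisy examples, and stop once $\|g_\gamma\|\ge4K^3\gamma$. With probability at least $1-\delta/3$ we have $\|g_\gamma-\beta\bar g\|\le R\sqrt d\,\gamma\tau\le\gamma$ for all these $\gamma$. On this event, stopping implies $3K^3\beta\ge(4K^3-1)\gamma$, and so $\gamma\le\beta$. Moreover, every $\gamma\le\beta/(80K^4)$ satisfies the stopping rule. The search thus returns $\gamma=\Theta(\beta)$ and uses $O(\beta^{-2}\tau^{-2}\log(d/(\beta\delta)))$ labels.

Adding the two label counts gives $N$, since $\tau^{-2}=O(d\log^2d)$. Examples from a band are obtained by rejection sampling, and every band has mass at least $\tau_0$. By the Chernoff bound, $O(N/\tau_0)$ unlabeled points suffice except with probability $\delta/3$.
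\end{proof}

The proofs use $D$ only through~\eqref{eq:density}. This lets us cover the other distributions for which halfspaces are learned in~\cite{BF}.

\begin{remark}[Non-isotropic distributions]
Let $D$ be any log-concave density and suppose, as in~\cite{BF}, that the target hyperplane contains its mean. Define $K,L,R,\tau,\tau_0$ with $4A$ in place of $A$, and let $\xi=\tau\tau_0/(16A)$. Center and whiten $x$ using the empirical mean and covariance of $\poly(d,1/\xi,1/\delta)$ unlabeled points. Fact~\ref{fact:density} bounds the fourth moments of $D$ in isotropic position. So by Chebyshev's inequality, with probability at least $1-\delta$, the transformed point $y$ has covariance between $I/2$ and $2I$ and a mean $\nu$ with $\|\nu\|\le\xi$.

Each projection of $y$ is then an affine image of an isotropic log-concave distribution, with singular values in $[1/\sqrt2,\sqrt2]$ and shift at most $\xi\le1/(4A)$. It therefore satisfies~\eqref{eq:density} with $4A$. The true label is $h_{w'}(y-\nu)$ for some unit vector $w'$, and it differs from $h_{w'}(y)$ with probability at most $4A\xi$. This changes the value of each query by at most $8A\xi/\tau_0=\tau/2$. After halving the sampling error, we obtain Corollary~\ref{cor:noise} for $D$ with the same label bound and polynomially many unlabeled points.
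\end{remark}

\begin{remark}[The sphere]
For $d\ge4$, the uniform distribution on the sphere of radius $\sqrt d$ has planar projections with density proportional to $(1-\|z\|^2/d)^{(d-4)/2}$ on the disc $\|z\|<\sqrt d$. These are isotropic and log-concave, so Theorem~\ref{thm:main} and Corollary~\ref{cor:noise} apply. Compared with the separate algorithm for the sphere in~\cite[Section 4]{BF}, our query tolerance is smaller by a factor of $O(\log d)$, while our label bound has $d\log^2d$ in place of $d^2$.
\end{remark}

\section{Discussion}
The reduction of Balcan and Feldman finds a hypothesis of small error on the bands in every round, and this is what calls for a general passive learner. Our proof asks only for a direction that has constant correlation with the part of the target orthogonal to $v$, and an average supplies one. The algorithm is fully statistical, so the differentially private simulation in~\cite{BF} applies to it as it stands.

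We have not optimized the absolute constants, which are large. The factor $\log d$ in the tolerance comes only from clipping the coordinates one at a time. It would be interesting to remove it without lengthening the proof.

\end{document}
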